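\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\algo}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}\textbf{#1}\par #2\end{minipage}}\par\medskip}
\newcommand{\restate}[2]{\par\medskip\noindent\textbf{Theorem~\ref{#1} (restated).} \emph{#2}\par}

\title{APFB: Anchored Bound Method for Optimizing Partition Functions\\ at the Efficient Rate with Near-Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how few random samples suffice to optimize a log-linear model at the best possible rate. Wang and Choromanska stated an $O(1/t)$ rate for a stochastic method built on a quadratic bound on the partition function. We show that their update is biased and can fail to converge, and we propose a replacement, the Anchored Partition Function Bound (APFB) method. Its error after $t$ samples is $(1+\eps)\tau/(2t)$, up to a negligible term, where $\tau$ is the effective dimension and $\tau/2$ is the asymptotically optimal constant. The guarantee holds once $t$ exceeds $\rho\nu$, up to logarithmic factors and powers of $1/\eps$. Here $\rho$ is the largest leverage of a feature and $\nu$ measures misspecification. For general bounded features, earlier analyses need about $\rho\tau$ samples even for the exact maximum likelihood estimator. In a well-specified model with $d$ parameters and leverage $O(d)$, the requirement thus falls from quadratic to nearly linear in $d$. We prove that no method can improve on $\rho\nu$, and we give a guarantee for a variant with $O(d)$ memory.
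\end{abstract}

\section{Introduction}

Fitting a logistic regression, a conditional random field or a maximum entropy model amounts to minimizing an average of log-partition functions and linear terms. A method that draws $t$ random samples can hope for an error of $\tau/(2t)$, where $\tau=\operatorname{tr}(H^{-1}G)$, $H$ is the Hessian and $G$ is the gradient covariance at the optimum. Averaged stochastic gradient descent (SGD) attains this value asymptotically~\cite{PJ}, and it is optimal in the local asymptotic minimax sense~\cite{DR}. The remaining question is how large $t$ must be before this rate is available. We review earlier answers in terms of the condition number $\kappa$, the leverage $\rho\le\kappa$ and the misspecification level $\nu\le\max\{1,\tau\}$, all defined in Section~\ref{sec:method}.

One group of results concerns single-pass algorithms. Streaming SVRG~\cite{FGKS} comes arbitrarily close to the optimal constant, but its guarantee starts from a batch of order $\kappa^2$. ROOT-SGD~\cite{LMWJ} and the recent VISOR method~\cite{JP} also have instance-optimal leading terms. Their risk bounds rest on a Lipschitz constant for the Hessian and on global strong convexity, which here comes from the regularizer. The accelerated method of~\cite{CDF} needs a loss that is strongly convex in the prediction, and a log-partition function is not.

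A second group concerns the maximum likelihood estimator. Analyses based on self-concordance~\cite{Bach,OB,MOBR} confine the estimator to an ellipsoid on which the Hessian is nearly constant. For general bounded features this takes about $\rho\tau$ samples, which is at least quadratic in the dimension for a well-specified unregularized model. Nearly linear sample sizes are known under sub-Gaussian or similar regularity assumptions on the features~\cite{OB,CLM}. Those results can be sharper than ours where they apply, but their constants degrade on sparse indicator features. For arbitrary binary designs, \cite{CPZ} determines the worst-case likelihood ratio, which measures fit to the observed sample rather than the risk.

The third group is bound majorization. The quadratic bound of~\cite{JC} gives monotone updates without a line search. Stochastic and semistochastic versions appear in~\cite{CJ,ACJK}, and Wang and Choromanska~\cite[Theorem~2]{WC} state a rate $Q/t$ for their SPFB method, with $Q$ exceeding $\tau/2$ by a product of condition numbers. In this paper we show that SPFB need not converge, and we give a bound method that reaches $(1+\eps)\tau/(2t)$ after $\widetilde O(\rho\nu)$ samples. This replaces the trace of $H^{-1}G$ in the threshold $\rho\tau$ by its largest eigenvalue. We assume only bounded features, and we prove a matching lower bound. To our knowledge the threshold is new for the maximum likelihood estimator as well. The same analysis lowers the requirement of Streaming SVRG on this problem from $\kappa^2$ to $\widetilde O(\kappa+\rho\nu)$.

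\section{Method}\label{sec:method}

Let $(x,y)$ have an arbitrary distribution $P$, with $y\in\{1,\dots,n\}$ and $n\ge2$. The features $f_x(y)\in\R^d$ satisfy $\norm{f_x(y)-f_x(y')}\le R$. The model is $p(y|x,\theta)=\exp(\theta^Tf_x(y))/Z_x(\theta)$, where $Z_x(\theta)=\sum_y\exp(\theta^Tf_x(y))$. For $\lambda\ge0$ we minimize
\begin{equation}
L(\theta)=\E\,\ell(\theta;x,y),\qquad \ell(\theta;x,y)=\log Z_x(\theta)-\theta^Tf_x(y)+\tfrac\lambda2\norm\theta^2,
\end{equation}
using $t$ independent draws from $P$. The setting of~\cite{WC} is the case where $\lambda>0$ and $P$ is uniform on a training set. We write $L_S$ for the average of $\ell$ over a sample $S$.

We assume that $L$ has a minimizer $\theta^*$ with $H=\nabla^2L(\theta^*)\succ0$, which is automatic when $\lambda>0$. Let $G$ be the covariance of $\nabla\ell(\theta^*;x,y)$ and define
\begin{equation}
\begin{gathered}
\tau=\operatorname{tr}(H^{-1}G),\qquad \nu=\max\{1,\lambda_{\max}(H^{-1}G)\},\qquad \kappa=1+R^2/\lambda,\\
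\rho=\max\Big\{1,\ \operatorname*{ess\,sup}_x\max_{y,y'}\norm{H^{-1/2}(f_x(y)-f_x(y'))}^2\Big\}.
\end{gathered}
\end{equation}
We always have $\tau,\nu\le\rho\le\kappa$. Unlike $\kappa$, the leverage $\rho$ is finite for $\lambda=0$, and in that case it is unchanged by invertible linear maps of the features. If $\lambda=0$ and the model is well specified, then $G=H$, so $\tau=d$ and $\nu=1$.

We use the following bound.

\begin{thm}[\cite{JC}]\label{thm:bound}
Given $x$ and $\tilde\theta$, start from $z=0$, $\mu=0$, $\Sigma=0$, and for $y=1,\dots,n$ perform
\begin{gather*}
\alpha=\exp(\tilde\theta^Tf_x(y)),\qquad l=f_x(y)-\mu,\qquad \beta=\frac{\tanh(\frac12\log(\alpha/z))}{2\log(\alpha/z)},\\
\Sigma\leftarrow\Sigma+\beta ll^T,\qquad \mu\leftarrow\mu+\frac{\alpha}{z+\alpha}\,l,\qquad z\leftarrow z+\alpha,
\end{gather*}
with $\beta=0$ if $z=0$ and $\beta=1/4$ if $\alpha=z$. The outputs $\mu_x(\tilde\theta)$ and $\Sigma_x(\tilde\theta)$ satisfy $\mu_x=\nabla\log Z_x$ and, for all $\theta$,
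\[
\log Z_x(\theta)\le\log Z_x(\tilde\theta)+(\theta-\tilde\theta)^T\mu_x(\tilde\theta)+\tfrac12(\theta-\tilde\theta)^T\Sigma_x(\tilde\theta)(\theta-\tilde\theta).
\]
\end{thm}

\subsection{Anchored Partition Function Bound (APFB)}

SPFB draws one sample at a time and sets
\begin{equation}\label{eq:spfb}
\theta^{t+1}=\theta^t-\frac{\eta_0}{t}\big(\Sigma_{x_t}(\theta^t)+\lambda I\big)^{-1}\nabla\ell(\theta^t;x_t,y_t).
\end{equation}
The matrix and the gradient depend on the same sample, so the expected step need not vanish at $\theta^*$ (Section~\ref{sec:examples}). Algorithm~1 instead runs bound updates on a stored working set $B$, with $\Sigma_B$ denoting the average of $\Sigma_x$ over $B$. Every other sample contributes one gradient at an anchor point and is then discarded. The linear correction comes from SVRG and DANE~\cite{JZ,SSZ}, and the growing batches come from~\cite{FGKS}.

\algo{Algorithm 1: Maximum likelihood via APFB}{
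\textbf{Input:} sample budget $t$ and integers $b$, $J$, $\Gamma$.
\begin{enumerate}[nosep]
\item Let $K$ be the largest integer with $b\Gamma^{K-1}\le t$, or $K=1$ if $t<b$. Set $m_k=b\Gamma^{k-1}$ for $k<K$, $m_K=t-\sum_{k<K}m_k$, and $\theta=0$.
\item For $k=1,\dots,K$:
\begin{enumerate}[nosep]
\item Draw a fresh sample $S$ of size $m_k$. Let $B=S$ if $k=1$. Otherwise let $B$ be the first $b$ points of $S$.
\item Set $c=\nabla L_S(\theta)-\nabla L_B(\theta)$.
\item With $c$ fixed, repeat $J$ times: $\theta\leftarrow\theta-(\Sigma_B(\theta)+\lambda I)^{\dagger}(\nabla L_B(\theta)+c)$, where $\dagger$ is the pseudo-inverse.
\end{enumerate}
\item Return $\hat\theta=\theta$ if $\lambda\norm\theta^2\le2(1+\log n)$, and $\hat\theta=0$ otherwise.
\end{enumerate}}

Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\eps,\delta\in(0,\frac12]$, $\iota=\log(\rho nt/\delta)$ and $\omega=C_0\iota^3/\eps^4$. Run Algorithm~1 with $\Gamma=\lceil8/\eps\rceil$, $b\ge\omega\rho(\nu+\sqrt\tau)$ and $J\ge\omega n\rho^2$. If
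\[
t\ge\omega\,\rho\,\nu,
\]
then there is an event $\Omega$ of probability at least $1-\delta$ such that
\begin{equation}\label{eq:main1}
\E\big[(L(\hat\theta)-L(\theta^*))\mathbf 1_\Omega\big]\le(1+\eps)\frac{\tau}{2t}+\delta.
\end{equation}
If $\lambda>0$, then also
\begin{equation}\label{eq:main2}
\E\big[L(\hat\theta)-L(\theta^*)\big]\le(1+\eps)\frac{\tau}{2t}+8\delta\sqrt\kappa\log n.
\end{equation}
\end{thm}

The conditions depend on $\delta$ only through $\iota$. For example, the last term of~\eqref{eq:main2} can be made $t^{-10}$, and then $\kappa$ enters only through a logarithm. An upper bound on $\rho$, such as $\kappa$, is enough to choose $b$ and $J$. For comparison, in the notation of~\cite{WC} and with $\sigma^2$ bounding the second moment of the gradient, the constant stated there satisfies $Q\ge\lambda_2\mu_2^2\sigma^2/(2\mu_1^2\lambda_1^2)\ge(\lambda_2/\lambda_1)(\mu_2/\mu_1)^2\,\tau/2$.

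Near the threshold the algorithm has a single stage and approximates the maximum likelihood estimator. The proof covers that estimator too.

\begin{cor}\label{cor:mle}
Let $S$ consist of $t\ge\omega\rho\nu$ samples. With probability at least $1-\delta$, $L_S$ has a minimizer, and every minimizer $\hat\theta$ satisfies
\[
L(\hat\theta)-L(\theta^*)\le\tfrac{1+\eps}{2}\norm{H^{-1/2}\nabla L_S(\theta^*)}^2+\delta.
\]
The squared norm on the right has expectation $\tau/t$.
\end{cor}

The proof does not show that the Hessian is stable near $\hat\theta$, which is the step that costs $\rho\tau$ samples in earlier work. It shows that the gradient noise has little effect on the scores of a typical observation. The Gibbs variational principle turns this into an error bound valid on all of $\R^d$ (Lemma~\ref{lem:flat}). A chaining argument then shows that $\widetilde O(\rho)$ samples reproduce the nonlinear part of $L$ up to a small relative error (Lemma~\ref{lem:uniform}).

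Algorithm~1 stores at most $\Gamma b$ samples and takes time $O(tnd+KJ(\Gamma bnd^2+d^3))$. With the smallest admissible $b$ and $J$, the second term is polylogarithmic in $t$, but it is a large polynomial in $\rho$, $n$ and $d$. We now remove it.

\subsection{Low-memory variant}

When $\lambda>0$ we can replace the bound matrix by a multiple of the identity, and the working set by one fresh sample per step. Apart from its schedule and averaging, the result is Streaming SVRG~\cite{FGKS}; what is new is the guarantee. The method takes $O(nd)$ time per sample and needs $O(d)$ memory besides the current sample.

\algo{Algorithm 2: Low-memory variant}{
\textbf{Input:} sample budget $t$, integers $K$, $J$, and step size $\eta$.
\begin{enumerate}[nosep]
\item Set $m_k=J$ for $k<K$, $m_K=t-(2K-1)J$, and $\theta_0=0$.
\item For $k=1,\dots,K$:
\begin{enumerate}[nosep]
\item Compute $\hat g=\nabla L_S(\theta_0)$ on a fresh sample $S$ of size $m_k$.
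\item For $j=0,\dots,J-1$, draw a fresh $x$ and set\\ $\theta_{j+1}=\theta_j-\eta\big(\mu_x(\theta_j)-\mu_x(\theta_0)+\lambda(\theta_j-\theta_0)+\hat g\big)$.
\item Replace $\theta_0$ by $\frac1J\sum_{j=1}^J\theta_j$.
\end{enumerate}
\item Return $\hat\theta=\theta_0$.
\end{enumerate}}

\begin{thm}\label{thm:cheap}
There is an absolute constant $C_0$ with the following property. Let $\lambda>0$, $\eps,\delta\in(0,\frac12]$, $\iota=\log(\kappa nt/\delta)$ and $\gamma=\eps/100$. Run Algorithm~2 with $K=\lceil2\iota\rceil+1$, $J=\lfloor\gamma t/(2K)\rfloor$ and $\eta=\gamma^3/(144K\lambda\kappa)$. If $t\ge C_0(\kappa+\rho\nu)\iota^3/\eps^7$, then
\[
\E\big[L(\hat\theta)-L(\theta^*)\big]\le(1+\eps)\frac{\tau}{2t}+\delta.
\]
\end{thm}

The proofs for this section are in the Supplement.

\section{Examples}\label{sec:examples}

We report no numerical experiments. Instead we analyze two one-dimensional examples. The first shows why the update~\eqref{eq:spfb} had to change.

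\begin{prop}\label{prop:bias}
Let $n=2$, $f_x(1)=x$, $f_x(2)=0$, and let $P$ be uniform on the three training points $(2,1)$, $(1,2)$, $(1,2)$. For all $\lambda,\eta_0>0$ and every starting point, the iterates~\eqref{eq:spfb} satisfy $\E[L(\theta^t)-L(\theta^*)]\not\to0$.
\end{prop}

\begin{proof}
The three gradients at $0$ are $-1,\frac12,\frac12$, so $\theta^*=0$. The mean direction $w(\theta)=\E[\nabla\ell(\theta;x,y)/(\Sigma_x(\theta)+\lambda)]$ is continuous, and $|w(\theta)|\le2/\lambda+|\theta|$. Since $\Sigma_x(0)=x^2/4$,
\[
w(0)=\frac13\Big(\frac1{1/4+\lambda}-\frac1{1+\lambda}\Big)>0.
\]
Suppose the expected error tends to $0$. Strong convexity gives $\E(\theta^t)^2\to0$, and hence $\E w(\theta^t)\to w(0)$. Then $\E\theta^{t+1}=\E\theta^t-(\eta_0/t)\E w(\theta^t)$ forces $\E\theta^t\to-\infty$, a contradiction.
\end{proof}

So the conclusion of~\cite[Theorem~2]{WC} fails on this instance. Its proof takes expectations as though the bound matrix were independent of the stochastic gradient.

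The second example shows that the threshold in Theorem~\ref{thm:main} is optimal up to logarithmic factors, even if we only ask for the rate $\tau/t$ within a large constant.

\begin{thm}\label{thm:lower}
Let $M\ge1$, $\nu_0\ge8$, $\rho_0\ge6\nu_0$ and $t=\lfloor\rho_0\nu_0/384\rfloor$. There are a feature map, a value $\lambda>0$ and two distributions, both with $\rho\le\rho_0$ and $\nu\le\nu_0$, such that the following holds. For any estimator based on $t$ samples, under one of the two distributions,
\[
\Pr\big(L(\hat\theta)-L(\theta^*)\ge M\tau/t\big)\ge\tfrac14 .
\]
Moreover $n,\kappa\le C_M\rho_0$, where $C_M$ depends only on $M$.
\end{thm}

\section{Discussion}

Several questions remain open. First, Theorem~\ref{thm:main} reaches the optimal threshold by storing samples, while Theorem~\ref{thm:cheap} stores none and pays an additive $\kappa$. We do not know whether $O(d^2)$ memory suffices at the threshold $\rho\nu$. Second, we have not optimized the powers of $\eps$ and $\iota$, the number of bound updates, or the constants. Third, $\rho$ is a supremum, and a version using a quantile of the leverage would cover unbounded features. Finally, our results concern methods that see the data through random draws. If $P$ is uniform on a small training set and many full passes are affordable, linearly convergent finite-sum methods~\cite{JZ} are preferable.

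\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

\section{Proof for Theorem~\ref{thm:main}: efficient convergence rate}

Throughout, $C$ is an absolute constant that may change from line to line and does not depend on $C_0$. We use four standard results.
\begin{enumerate}[label=(T\arabic*)]
\item \emph{Bernstein's inequality}~\cite{Pin}. Let $\bar V$ be the mean of $m$ independent copies of a centered vector $V$ with $\norm V\le M$. For $a\ge1$, with probability at least $1-e^{-a}$, $\norm{\bar V}\le C(\sqrt{a\E\norm V^2/m}+Ma/m)$.
\item \emph{Sudakov's inequality and its dual}~\cite[Section~3.3]{LT}. Let $w$ be a standard Gaussian vector. A bounded set $U$ can be covered by at most $\exp(C(\E\sup_{u\in U}w^Tu)^2/\alpha^2)$ Euclidean balls of radius $\alpha$. For a seminorm $|\cdot|$, a Euclidean ball of radius $\alpha$ can be covered by at most $\exp(C\alpha^2(\E|w|)^2/\eta^2)$ sets of $|\cdot|$-diameter at most $\eta$.
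\item \emph{Dudley's bound}, in the truncated form of~\cite{SST}. Let $0\in T\subset\R^b$ lie in the ball of radius $\varrho$ about $0$ and have Euclidean covering numbers $N(T,a)$. For a vector $\sigma$ of independent random signs and $0<\alpha\le\varrho$, $\E\sup_{v\in T}|\sigma^Tv|\le C\big(\alpha\sqrt b+\int_\alpha^\varrho\sqrt{\log N(T,a)}\,da\big)$.
\item \emph{Talagrand's inequality}~\cite{Bou}. Consider a separable class of functions with values in $[0,M]$ and means at most $r$. Let $\Delta$ be the supremum over the class of the absolute difference between the mean and the average over $b$ independent points. With probability at least $1-e^{-a}$, $\Delta\le2\E\Delta+C(\sqrt{Mra/b}+Ma/b)$.
\end{enumerate}

We work in the coordinates $u=H^{1/2}(\theta-\theta^*)$ and put $\Lambda=\lambda H^{-1}$. Given $x$, draw $Y$ from the \emph{model} $p(\cdot|x,\theta^*)$ and set $X=H^{-1/2}(f_x(Y)-\mu_x(\theta^*))$. Write $\E_x$ for the expectation over $Y$, so that $\E_xX=0$. Define
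\[
A_x(u)=\log\E_xe^{u^TX},\qquad |u|_x=\max_{y,y'}u^TH^{-1/2}(f_x(y)-f_x(y')),\qquad h(a)=\min\{|a|,a^2\}.
\]
Then $\norm X\le\sqrt\rho$ and $|u^TX|\le|u|_x\le\sqrt\rho\norm u$.

Let $g=H^{-1/2}\nabla\ell(\theta^*;x,y)$. Since $\E g=0$, the vector $g$ is the centered version of $H^{-1/2}(\mu_x(\theta^*)-f_x(y))$. Hence $\norm g\le2\sqrt\rho$, $\E\norm g^2=\tau\le\rho$ and $\E gg^T\preceq\nu I$. Direct computation gives
\begin{gather}
\ell(\theta;x,y)-\ell(\theta^*;x,y)=g^Tu+A_x(u)+\tfrac12u^T\Lambda u,\label{eq:loss}\\
\cE(u):=L(\theta)-L(\theta^*)=\E A_x(u)+\tfrac12u^T\Lambda u,\qquad \E XX^T+\Lambda=I.\label{eq:iso}
\end{gather}
Let $U_r=\{u:\cE(u)\le r\}$. For a sample $B$, let $D_B(u)=\frac1{|B|}\sum_{x\in B}A_x(u)+\frac12u^T\Lambda u$.

\begin{lma}\label{lem:basic}
For all $u,v$:
\begin{enumerate}[label=(\alph*),nosep]
\item $0\le A_x(u)\le\min\{|u|_x,\ |u|_x^2/8,\ \frac12e^{|u|_x}\E_x(u^TX)^2\}$.
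\item $|v^T\nabla A_x(u)|\le|v|_x\min\{1,\sqrt{A_x(u)/2}\}$, and
$(A_x(u)-A_x(v))^2\le h(|u-v|_x)(A_x(u)+A_x(v))$.
\item If $\psi=\psi(Y)$ satisfies $\E_x\psi=0$ and $|\psi|\le\alpha\le1$, then $\E_x[\psi\,u^TX]\le A_x(u)+\frac{1+\alpha}2\E_x\psi^2$.
\item $\E_xh(u^TX)\le4A_x(u)$.
\end{enumerate}
\end{lma}

\begin{proof}
Let $p_u$ be the law of $Y$ tilted by $e^{u^TX}$.

(a) Nonnegativity is Jensen's inequality. The first upper bound is immediate and the second is Hoeffding's lemma. For the third, write $A_x(u)=\int_0^1(1-a)\operatorname{Var}_{p_{au}}(u^TX)\,da$ and use $p_{au}\le e^{|u|_x}p_0$.

(b) The quantity $v^T\nabla A_x(u)$ is the difference of the means of $v^TX$ under $p_u$ and $p_0$. Its absolute value is at most $|v|_x\operatorname{TV}(p_u,p_0)$. Since $A_x(u)=\operatorname{KL}(p_0\|p_u)$, Pinsker's inequality gives the first claim. Integrating along a segment gives $|A_x(u)-A_x(v)|\le|u-v|_x$ and $|\sqrt{A_x(u)}-\sqrt{A_x(v)}|\le|u-v|_x/\sqrt8$. These yield the second claim with the factors $|u-v|_x$ and $|u-v|_x^2$, respectively.

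(c) Apply the Gibbs variational inequality to the law $(1+\psi)p_0$:
\[
\E_x[\psi\,u^TX]\le A_x(u)+\E_x[(1+\psi)\log(1+\psi)-\psi].
\]
The last integrand equals $\sum_{k\ge2}(-\psi)^k/(k(k-1))$, which is at most $\psi^2(1+|\psi|)/2$.

(d) Let $\chi$ be $u^TX$ clipped to $[-1,1]$, and use (c) with $\psi=(\chi-\E_x\chi)/2$ and $\alpha=1$. The left side is $\frac12\E_xh(u^TX)$, and $\E_x\psi^2\le\frac14\E_xh(u^TX)$.
\end{proof}

The next two lemmas follow the pattern of sparsification proofs: covering through Sudakov-type inequalities~\cite{BLM}, a self-bounding estimate~\cite{Rud}, and chaining for Huber-like losses~\cite{JLLS}. Here the samples are unweighted and only the leverage at $\theta^*$ is controlled. The decomposition~\eqref{eq:split} makes this sufficient.

\begin{lma}\label{lem:cover}
Let $r>0$. Every $u\in U_r$ satisfies
\begin{equation}\label{eq:radius}
\norm u\le2\sqrt r+4\sqrt\rho\,r,\qquad h(\sqrt\rho\norm u)\le16\rho r.
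\end{equation}
Let $B$ consist of $b$ observations, let $|u|_B=\max_{x\in B}|u|_x$, and let $\iota\ge\max\{1,\log(\rho nb)\}$. For every $\eta>0$, $U_r$ can be covered by at most $\exp(C\rho r\iota/h(\eta))$ sets of $|\cdot|_B$-diameter at most $\eta$.
\end{lma}

\begin{proof}
By Lemma~\ref{lem:basic}(d), $\E h(u^TX)+u^T\Lambda u\le4r$. By~\eqref{eq:iso}, $u=u'+u''$ with
\begin{equation}\label{eq:split}
u'=\Lambda u+\E\big[X(u^TX)\mathbf 1_{|u^TX|\le1}\big],\qquad u''=\E\big[X(u^TX)\mathbf 1_{|u^TX|>1}\big].
\end{equation}
For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
(v^Tu')^2\le\big(v^T\Lambda v+\E(v^TX)^2\big)\big(u^T\Lambda u+\E h(u^TX)\big)\le4r.
\]
Also $\norm{u''}\le4\sqrt\rho\,r$. This proves the first part of~\eqref{eq:radius}. With $a=2\sqrt{\rho r}$ it reads $\sqrt\rho\norm u\le a+a^2$, and $h(a+a^2)\le4a^2$ gives the second part.

Let $U''=\{u'':u\in U_r\}$. By~\eqref{eq:radius}, $|u^TX|\mathbf 1_{|u^TX|>1}\le16\rho r$. So for every vector $w$ and every $a\ge0$,
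\[
\sup_{u\in U_r}w^Tu''\le4ra+16\rho r\,\E(|w^TX|-a)_+.
\]
Take $w$ standard Gaussian and $a=\sqrt{2\rho\log\rho}$. For fixed $X$, the mean of $(|w^TX|-a)_+$ is at most $\sqrt\rho\,e^{-a^2/(2\rho)}=\rho^{-1/2}$. Hence $\E\sup_{u\in U_r}w^Tu''\le Cr\sqrt{\rho\iota}$.

By (T2), $U''$ is covered by $\exp(C\rho r\iota/\eta)$ balls of radius $\sqrt{r\eta}$. So $U_r$ is covered by the same number of balls of radius $\sqrt{r\eta}+2\sqrt r$. Since $\E|w|_B\le\sqrt{2\rho\log(bn^2)}$, the dual inequality covers each of these balls by $\exp(C\rho r\iota(\eta+1)/\eta^2)$ sets of $|\cdot|_B$-diameter at most $\eta$. Multiplying the two counts finishes the proof.
\end{proof}

\begin{lma}\label{lem:uniform}
Let $B$ be an independent sample of size $b\ge\rho\iota^3$, where $\iota\ge\max\{1,\log(\rho nb)\}$. For each $r>0$, with probability at least $1-e^{-3\iota}$,
\[
\Delta:=\sup_{u\in U_r}|D_B(u)-\cE(u)|\le Cr\sqrt{\rho\iota^3/b}.
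\]
\end{lma}

\begin{proof}
On $U_r$ we have $0\le A_x\le16\rho r$, by Lemma~\ref{lem:basic}(a) and~\eqref{eq:radius}. Fix $B$. Put $T=\{(A_x(u))_{x\in B}:u\in U_r\}$ and $W=\sup_{u\in U_r}\sum_{x\in B}A_x(u)\le b(r+\Delta)$. The set $T$ contains $0$ and has radius at most $4\sqrt{\rho rW}$.

By Lemma~\ref{lem:basic}(b), a subset of $U_r$ of $|\cdot|_B$-diameter $\eta$ maps to a subset of $T$ of diameter at most $\sqrt{2Wh(\eta)}$. Lemma~\ref{lem:cover} therefore gives $\log N(T,a)\le C\rho r\iota W/a^2$. By (T3) with $\alpha=\sqrt{\rho rW/b}$,
\[
\E_\sigma\sup_{v\in T}|\sigma^Tv|\le C\sqrt{\rho rW\iota^3},
\]
which also holds trivially if $W=0$. Symmetrization and Jensen's inequality yield
\[
\E\Delta\le C\sqrt{\rho\iota^3/b}\,\sqrt{r(r+\E\Delta)}.
\]
Since $\rho\iota^3\le b$, this implies $\E\Delta\le Cr\sqrt{\rho\iota^3/b}$. Apply (T4) with $M=16\rho r$ and $a=3\iota$.
\end{proof}

Fix $0<\gamma\le1/100$. Call a vector $\xi$ \emph{flat} if
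\[
\norm\xi\le1\qquad\text{and}\qquad P\big(x:|\xi|_x>\gamma^2\big)\le\gamma^2/(4\rho^2).
\]
The next lemma says that, when tested against a flat vector, $\cE$ behaves like $\frac12\norm u^2$ on the whole space. A related duality is used for the binary likelihood ratio in~\cite{CPZ}.

\begin{lma}\label{lem:flat}
Let $\xi$ be flat and $q=\frac12\norm\xi^2$. Then $\cE(-\xi)\le(1+2\gamma^2)q$, and for all $u$ and $a\in[1,2]$,
\begin{equation}\label{eq:young}
a|\xi^Tu|\le(1+\gamma^2)\cE(u)+(1+3\gamma^2)a^2q.
\end{equation}
Suppose further that $\delta_0\ge0$ and that a function $D$ satisfies $|D-\cE|\le\gamma^2(\cE+\delta_0)$ at the points $u$ and $-\xi$. With $\Phi(u)=D(u)-D(-\xi)+\xi^T(u+\xi)$,
\begin{equation}\label{eq:error}
\cE(u)\le(1+14\gamma)q+\frac{1+5\gamma}{\gamma}\,\Phi(u)+\delta_0.
\end{equation}
\end{lma}

\begin{proof}
Call $x$ typical if $|\xi|_x\le\gamma^2$. Use the third bound of Lemma~\ref{lem:basic}(a) for typical $x$ and the second bound for the rest. With~\eqref{eq:iso}, this gives $\cE(-\xi)\le e^{\gamma^2}q+\gamma^2q/16\le(1+2\gamma^2)q$.

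Let $v=\pm a\xi$ and $r=\cE(u)$. By~\eqref{eq:iso}, $v^Tu=v^T\Lambda u+\E[(v^TX)(u^TX)]$. The first term is at most $\frac12u^T\Lambda u+\frac12v^T\Lambda v$. For typical $x$, Lemma~\ref{lem:basic}(c) with $\psi=v^TX$ gives
\[
\E_x[(v^TX)(u^TX)]\le A_x(u)+\tfrac12(1+2\gamma^2)\E_x(v^TX)^2.
\]
Together these contribute at most $r+\frac12(1+2\gamma^2)\norm v^2$. For any other $x$, the covariance is at most $|v|_x|u|_x/4\le\rho\norm v\norm u/4$. By~\eqref{eq:radius} and $\norm v\le2$, such $x$ contribute at most
\[
\frac{\gamma^2}{16\rho}\norm v\,(2\sqrt r+4\sqrt\rho\,r)\le\gamma^2\big(r+\tfrac12\norm v^2\big).
\]
This proves~\eqref{eq:young}.

For the last claim, $D(u)\ge(1-\gamma^2)r-\gamma^2\delta_0$ and $D(-\xi)\le(1+4\gamma^2)q+\gamma^2\delta_0$. Using~\eqref{eq:young} with $a=1+\gamma$,
\begin{align*}
\Phi(u)+2\gamma^2\delta_0&\ge\Big(1-\gamma^2-\frac{1+\gamma^2}{1+\gamma}\Big)r-\big((1+3\gamma^2)(1+\gamma)-1+4\gamma^2\big)q\\
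&\ge\frac{\gamma}{1+5\gamma}\,r-\gamma(1+8\gamma)q.
\end{align*}
Rearranging gives~\eqref{eq:error}.
\end{proof}

\begin{lma}\label{lem:noise}
Let $\bar V$ be the mean of $m$ independent copies of a centered vector $V$ with $\norm V\le2\sqrt\rho$ and $\E VV^T\preceq sI$, where $s\ge1$. Let $\iota\ge\log(\rho n/\gamma)$ and $m\ge C_1\rho s\iota/\gamma^4$, for a large absolute constant $C_1$. With probability at least $1-2e^{-3\iota}$,
\[
P\big(x:|\bar V|_x>\gamma^2/3\big)\le\frac{\gamma^2}{12\rho^2}\qquad\text{and}\qquad\norm{\bar V}^2\le C\Big(\frac{\iota\,\E\norm V^2}{m}+\frac{\rho\iota^2}{m^2}\Big).
\]
\end{lma}

\begin{proof}
The second bound is (T1). For the first, fix $x,y,y'$ and let $v=H^{-1/2}(f_x(y)-f_x(y'))$. The scalar $v^TV$ is bounded by $2\rho$ and has variance at most $\rho s$. By (T1), $|v^T\bar V|>\gamma^2/3$ has probability at most $e^{-12\iota}$. A union bound over $y,y'$ and Fubini's theorem show that $P(x:|\bar V|_x>\gamma^2/3)$ has mean at most $n^2e^{-12\iota}$. By Markov's inequality, the first bound fails with probability at most $12(\rho n/\gamma)^2e^{-12\iota}\le e^{-3\iota}$.
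\end{proof}

\restate{thm:main}{If $t\ge\omega\rho\nu$, $b\ge\omega\rho(\nu+\sqrt\tau)$, $J\ge\omega n\rho^2$ and $\Gamma=\lceil8/\eps\rceil$, then Algorithm~1 satisfies~\eqref{eq:main1}, and also~\eqref{eq:main2} when $\lambda>0$.}

\begin{proof}
Set $\gamma=\eps/100$, $\delta_0=\delta/(4\rho)$, $r_1=6\iota/\gamma$ and $s=\nu+\sqrt\tau$. Let $\bar r=1$ if $K=1$, and $\bar r=\min\{1,s/\rho\}$ otherwise. In both cases $\bar r\ge1/\rho$. For large $C_0$ we have $t\ge1/\gamma$, so $\iota\ge\log(\rho n/\gamma)$. We also have $\iota\ge\log C_0$.

Consider a stage with anchor $\tilde u$, and let $V=\nabla A_x(\tilde u)-\E\nabla A_x(\tilde u)$. Bars denote sample means. By~\eqref{eq:loss}, the stage objective $L_B(\theta)+c^T\theta$ equals, up to an additive constant, the convex function
\[
\Phi(u)=D_B(u)-D_B(-\xi)+\xi^T(u+\xi),\qquad\xi=\bar g_S+\bar V_S-\bar V_B.
\]
In the first stage $\xi=\bar g_S$. Call the stage \emph{good} if
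\begin{enumerate}[label=(G\arabic*),nosep]
\item $\xi$ is flat and $\norm\xi^2\le\bar r$;
\item $|D_B-\cE|\le\gamma^2(\cE+\delta_0)$ on $U_{r_1}$.
\end{enumerate}
Let $\Omega_k$ be the event that the first $k$ stages are good, and let $u_k$ be the output of stage $k$.

\medskip\noindent\emph{Step 1: the output of a good stage.} We show that if stage $k$ is good and $\cE(\tilde u)\le\iota$, then, with $q=\frac12\norm\xi^2$,
\begin{equation}\label{eq:stage}
\cE(u_k)\le(1+16\gamma)q+2\delta_0\le\bar r.
\end{equation}
The first anchor has $\cE\le\log n\le\iota$, because $L\ge0$ and $L(0)=\log n$. So by induction~\eqref{eq:stage} holds on $\Omega_k$.

Let $Q=\{u:\Phi(u)\le4\iota\}$. This set is convex and contains $-\xi$, where $\cE(-\xi)\le1$. It also contains $\tilde u$, by (G2), \eqref{eq:young} with $a=1$, and $D_B\ge0$. On $Q\cap U_{r_1}$, \eqref{eq:error} gives $\cE\le5\iota/\gamma<r_1$. Since $\cE$ is continuous and $Q$ is connected, $Q\subset U_{r_1}$. Thus $Q$ is compact and~\eqref{eq:error} holds throughout $Q$.

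In our coordinates the matrix used by an update is $M=H^{-1/2}(\Sigma_B+\lambda I)H^{-1/2}$. In Theorem~\ref{thm:bound}, each $y\ge2$ has $0<\beta\le\frac14$ and $\norm{H^{-1/2}l}^2\le\rho$. Hence $M\preceq((n-1)\rho/4+1)I\preceq n\rho I$.

The matrix $M$ is also invertible. The vectors $l$ for $y\ge2$ span the feature differences, so $Mv=0$ would imply $\Lambda v=0$ and $|v|_B=0$. Then $D_B$ would vanish on the line through $v$. For $v\ne0$ this line contains a point with $\cE=1$, by~\eqref{eq:radius}, which contradicts (G2).

By Theorem~\ref{thm:bound}, an update $u\mapsto u^+$ minimizes a quadratic majorant of $\Phi$ that is tangent at $u$ and has curvature $M$. So $\Phi$ never increases and the iterates stay in $Q$. Suppose $\Phi(u)\ge\gamma^2(q+\delta_0)$. Evaluate the majorant at $u-a(u+\xi)$, and use convexity together with $\Phi(-\xi)=0$:
\[
\Phi(u^+)\le\min_{a\ge0}\Big\{(1-a)\Phi(u)+\frac{n\rho a^2}{2}\norm{u+\xi}^2\Big\}=\Phi(u)-\frac{\Phi(u)^2}{2n\rho\norm{u+\xi}^2}.
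\]
By~\eqref{eq:error}, $\cE(u)\le3\Phi(u)/\gamma^2$. By~\eqref{eq:radius} and $\cE(u)\le r_1$,
\[
\norm{u+\xi}^2\le16\cE(u)+64\rho\cE(u)^2+4q\le C\rho\iota\,\Phi(u)/\gamma^3.
\]
So each such update multiplies $\Phi$ by at most $1-\gamma^3/(Cn\rho^2\iota)$. Since $\log(4\iota/(\gamma^2\delta_0))\le C\iota$ and $J\ge\omega n\rho^2$, we end with $\Phi(u_k)\le\gamma^2(q+\delta_0)$. Now~\eqref{eq:error} gives the first inequality in~\eqref{eq:stage}. The second follows from $q\le\bar r/2$ and $\delta_0\le\bar r/8$.

\medskip\noindent\emph{Step 2: stages are good with high probability.} Condition on the earlier stages and assume $\Omega_{k-1}$.

If $K=1$, then (G1) follows from Lemma~\ref{lem:noise} applied to $g$, since $\E gg^T\preceq\nu I$, $\tau\le\rho$ and $t\ge\omega\rho\nu$.

If $K\ge2$, then
\begin{equation}\label{eq:sizes}
m_K\ge t-\frac{t}{\Gamma-1}\ge(1-\eps/7)t,\qquad b\le m_k\le\Gamma^2m_{k-1}\quad(k\ge2).
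\end{equation}
For $k\ge2$ we have $\cE(\tilde u)\le\bar r$. Lemma~\ref{lem:basic}(b) then gives $\norm V\le2\sqrt\rho$ and
\begin{equation}\label{eq:V}
\E\norm V^2\le\rho\,\cE(\tilde u)/2\le\rho\bar r\le s.
\end{equation}
So Lemma~\ref{lem:noise} applies to each of the at most three averages that make up $\xi$. We have $\tau\le\min\{\rho,s^2\}\le\rho s\bar r$ and $b\ge\omega\rho s$, so each average has squared norm at most $C\iota\bar r/\omega\le\bar r/9$. This gives (G1).

For (G2), apply Lemma~\ref{lem:uniform} with $r=2^j\delta_0$ for $j=0,\dots,\lceil\log_2(r_1/\delta_0)\rceil$. There are at most $C\iota$ such values. Every $u\in U_{r_1}$ lies in one of these sets $U_r$ with $r\le2(\cE(u)+\delta_0)$. Since $\omega\rho\le|B|\le t$, (G2) follows for large $C_0$.

The stage fails to be good with probability at most $C\iota e^{-3\iota}\le\delta/t$. As $K\le t$, the event $\Omega=\Omega_K$ has probability at least $1-\delta$.

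\medskip\noindent\emph{Step 3: the recursion.} Let $e_k=\E[\cE(u_k)\mathbf 1_{\Omega_k}]$. Given the past, $\E\norm{\bar g_S}^2=\tau/m_k$, and for $k\ge2$ we have $\E\norm{\bar V_S-\bar V_B}^2=(1/b-1/m_k)\E\norm V^2$. Also
\[
\norm\xi^2\le(1+\gamma)\norm{\bar g_S}^2+(1+1/\gamma)\norm{\bar V_S-\bar V_B}^2.
\]
Combine these with~\eqref{eq:stage}, \eqref{eq:V} and $\mathbf 1_{\Omega_k}\le\mathbf 1_{\Omega_{k-1}}$ to get
\[
e_k\le(1+18\gamma)\frac{\tau}{2m_k}+\frac{\rho}{\gamma b}\,e_{k-1}+2\delta_0,
\]
where the middle term is absent for $k=1$. For large $C_0$, $\rho/(\gamma b)\le\gamma/(2\Gamma^2)$. Induction using~\eqref{eq:sizes} gives $e_k\le(1+19\gamma)\tau/(2m_k)+4\delta_0$. Hence $e_K\le(1+\eps)\tau/(2t)+\delta$.

On $\Omega$ the last iterate satisfies $\frac\lambda2\norm\theta^2\le L(\theta)\le\log n+1$, so it is the one returned. This proves~\eqref{eq:main1}. If $\lambda>0$, the output always satisfies
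\[
L(\hat\theta)\le\log n+R\norm{\hat\theta}+\tfrac\lambda2\norm{\hat\theta}^2\le1+2\log n+\sqrt{2\kappa(1+\log n)}\le8\sqrt\kappa\log n-1.
\]
Using this bound off $\Omega$ gives~\eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mle}]
Take $K=1$ above. The stage is good with probability at least $1-\delta$. Then $Q$ is compact and nonempty, so $\Phi$ has a minimizer. Every minimizer has $\Phi\le\Phi(-\xi)=0$, so it lies in $Q$, and~\eqref{eq:error} gives the claim.
\end{proof}

\section{Proof for Theorem~\ref{thm:cheap}: low-memory variant}

\restate{thm:cheap}{If $\lambda>0$ and $t\ge C_0(\kappa+\rho\nu)\iota^3/\eps^7$, then Algorithm~2, with the stated $K$, $J$ and $\eta$, has expected error at most $(1+\eps)\tau/(2t)+\delta$.}

\begin{proof}
Here we use the original coordinates and write $\cE(\theta)=L(\theta)-L(\theta^*)$. Put $\alpha=\eta\lambda\kappa=\gamma^3/(144K)$. For large $C_0$,
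\[
m_k\ge J\ge\frac{\gamma t}{4K}\ge\max\Big\{\frac{2\kappa}{\alpha^2},\ \frac{C_1\rho\nu\iota}{\gamma^4}\Big\},\qquad m_K\ge(1-\gamma)t.
\]
Lemma~\ref{lem:basic}(b) and strong convexity give
\begin{equation}\label{eq:euclid}
\E\norm{\mu_x(\theta)-\mu_x(\theta^*)}^2\le R^2\cE(\theta)/2,\qquad\norm{\theta-\theta^*}^2\le2\cE(\theta)/\lambda.
\end{equation}

Fix a stage with batch size $m$, condition on its anchor $\theta_0$, and let $r_0=\cE(\theta_0)$. Let $\xi=\bar g_S$ if this vector is flat, and $\xi=0$ otherwise. By Lemma~\ref{lem:noise} and $\tau\le\rho$, the second case has probability $p\le2e^{-3\iota}$. The vector $\xi$ is always flat, and $q=\frac12\norm\xi^2$ satisfies $\E q\le\tau/(2m)$.

Set $\zeta=\hat g-\nabla L(\theta_0)-H^{1/2}\xi$. This is the centered sample mean of $\mu_x(\theta_0)-\mu_x(\theta^*)$, plus $\nabla L_S(\theta^*)$ in the second case. Since $\norm{\nabla L_S(\theta^*)}\le2R$,
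\begin{equation}\label{eq:zeta}
\E\norm\zeta^2\le R^2(r_0/m+8p).
\end{equation}
Let $v=\theta^*-H^{-1/2}\xi$. Lemma~\ref{lem:flat} gives $\cE(v)\le2q$. So for every $\theta$,
\begin{equation}\label{eq:dist}
\norm{\theta-v}^2\le\frac{4(\cE(\theta)+2q)}{\lambda},\qquad|\zeta^T(\theta-v)|\le\frac{\norm\zeta^2}{\lambda\gamma^2}+\gamma^2(\cE(\theta)+2q).
\end{equation}

Given $S$, the inner loop is unbiased SGD on the convex function $F(\theta)=L(\theta)+(H^{1/2}\xi+\zeta)^T\theta$, whose gradient is $\lambda\kappa$-Lipschitz. By~\eqref{eq:euclid}, the variance at step $j$ satisfies $\sigma_j^2\le R^2(\cE(\theta_j)+r_0)$. Write $\E_j$ for the expectation over that step and $d_j=\norm{\nabla F(\theta_j)}^2$. Smoothness with $\eta\lambda\kappa\le1$, and then convexity, give
\begin{align*}
\E_jF(\theta_{j+1})-F(\theta_j)&\le-\tfrac\eta2d_j+\tfrac\eta2\sigma_j^2,\\
F(\theta_j)-F(v)&\le\frac{\norm{\theta_j-v}^2-\E_j\norm{\theta_{j+1}-v}^2}{2\eta}+\tfrac\eta2(d_j+\sigma_j^2).
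\end{align*}
Add these and average over $j$. Let $\bar e=\frac1J\sum_{j=1}^J\E\cE(\theta_j)$. Using~\eqref{eq:dist}, $2/(\eta\lambda J)\le\alpha$ and $\eta R^2\le\alpha$, we obtain
\[
\frac1J\sum_{j=1}^J\E[F(\theta_j)-F(v)]\le\alpha(\bar e+3r_0+2\E q).
\]
In Lemma~\ref{lem:flat} take $D=\cE$ and $\delta_0=0$. Then $\Phi(\theta)=F(\theta)-F(v)-\zeta^T(\theta-v)$. By~\eqref{eq:zeta}, \eqref{eq:dist}, $\alpha\le\gamma^2$ and $\kappa/(m\gamma^2)\le\alpha$,
\[
\frac1J\sum_{j=1}^J\E\Phi(\theta_j)\le2\gamma^2(\bar e+2\E q)+4\alpha r_0+8\kappa p/\gamma^2.
\]
Averaging~\eqref{eq:error} now gives
\[
(1-4\gamma)\bar e\le(1+22\gamma)\E q+8\alpha r_0/\gamma+16\kappa p/\gamma^3.
\]
By convexity, the new anchor has expected error at most $\bar e$. Let $e_k$ be the expected error after stage $k$. Since $17\kappa p/\gamma^3\le\delta/4$,
\[
e_k\le(1+28\gamma)\frac{\tau}{2m_k}+\frac{9\alpha}{\gamma}\,e_{k-1}+\frac\delta4,\qquad e_0\le\log n.
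\]
As $9\alpha/\gamma\le\frac12$, we get $e_{K-1}\le2^{1-K}\log n+2\tau/J+\delta/2\le8K\tau/(\gamma t)+\delta$. One more step gives
\[
e_K\le\Big(\frac{1+28\gamma}{1-\gamma}+\gamma\Big)\frac{\tau}{2t}+\delta\le(1+\eps)\frac{\tau}{2t}+\delta.\qedhere
\]
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}: lower bound on the sample size}

\restate{thm:lower}{With $t=\lfloor\rho_0\nu_0/384\rfloor$ samples, any estimator has error at least $M\tau/t$ with probability at least $1/4$ on one of two instances with $\rho\le\rho_0$, $\nu\le\nu_0$ and $n,\kappa\le C_M\rho_0$.}

\begin{proof}
We use Le Cam's two-point method. Set
\[
a=12/\rho_0,\qquad s=\nu_0a/4,\qquad\Delta=256M,\qquad N=\lceil2e^\Delta/a\rceil,\qquad\lambda=a/(4\Delta).
\]
Then $a\le\frac14$ and $2a\le s\le\frac12$. There is a single observation $x$, and $d=1$. One label has feature $1$, one has feature $-1$, and $N$ labels have feature $0$. So $n=N+2$ and $\kappa=1+4/\lambda$ are at most $C_M\rho_0$.

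Under $P_\pm$, the first label has probability $(s\pm a)/2$, the second has probability $(s\mp a)/2$, and the remaining mass is spread uniformly over the other labels. The objectives
\[
L_\pm(\theta)=\log(N+2\cosh\theta)\mp a\theta+\tfrac\lambda2\theta^2
\]
are mirror images, so it suffices to examine $L_+$.

Let $\mu(\theta)=2\sinh\theta/(N+2\cosh\theta)$. On $[0,\Delta]$ we have $\mu\le a/2$, and hence $L_+'\le-a/4$. Therefore $\theta^*>\Delta$, and every $\theta\le0$ has error at least $a\Delta/4=64Ma$.

Since $\mu(2\Delta)\ge a$, we also have $\theta^*<2\Delta$, so $\mu(\theta^*)=a-\lambda\theta^*\in[a/2,a]$. It follows that $H\ge\mu(\theta^*)-\mu(\theta^*)^2\ge3a/8$, while $G\le s$. Thus
\[
\rho\le\frac{32}{3a}\le\rho_0,\qquad\tau\le\frac{8s}{3a}\le\nu_0,\qquad\nu=\max\{1,\tau\}\le\nu_0.
\]
As $t\ge\rho_0\nu_0/768$, we get $\tau/t\le64a$. So an estimate of the wrong sign has error at least $M\tau/t$.

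Finally, $\operatorname{KL}(P_+\|P_-)=a\log\frac{s+a}{s-a}\le4a^2/s$ and $t\le s/(8a^2)$. By Pinsker's inequality, the laws of the two samples are within total variation distance $\frac12$. Hence $\Pr_+(\hat\theta\le0)+\Pr_-(\hat\theta\ge0)\ge\frac12$, and one of the two terms is at least $\frac14$.
\end{proof}

\end{document}
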